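\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\xhdr}[1]{\vspace{1.5mm}\noindent\textbf{#1.}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}

\title{A Short Proof of the Regret Bound for\\ Learning to Decide under Human-Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A decision maker who is assisted by an AI model has to learn from experience how to combine the model's confidence with their own.
Corvelo Benz, Straitouri and Gomez-Rodriguez have recently shown that, if the two confidences are perfectly aligned, a greedy threshold algorithm does so with expected regret $\Ocal(\sqrt{|\Hcal| \cdot T \log T})$, where $\Hcal$ is the set of human confidence values.
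However, their analysis rests on the Dvoretzky-Kiefer-Wolfowitz inequality and, in its refined form, on Talagrand's inequality and VC theory.
In this paper, we give a self-contained proof, about one page long, that the expected regret of the algorithm is at most $6\sqrt{|\Hcal| \cdot T}$.
The proof telescopes the square of a maximum and then leaves out one observation at a time. It needs no concentration inequality, symmetrization or martingale.
We also show that no learner can improve on this rate in general. As a consequence, the constant in their refined bound of $\Ocal(\sqrt{T \log T})$, stated for $\sqrt{|\Hcal|} = \Ocal(\log T)$, has to depend on $\Hcal$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The confidence reported by an AI model helps a human expert only if the expert knows how to act on it. \citet{corvelo2023} identified a property that makes this easier, namely, alignment between the model's confidence and the expert's own.

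For binary predictions and binary decisions, \citet{corvelo2026} have recently quantified how much alignment helps an expert who learns over $T$ interactions. Let $\Hcal$ and $\Bcal$ be the sets of human and AI confidence values. Without alignment, the worst-case expected regret is $\Omega(\sqrt{|\Hcal| \cdot |\Bcal| \cdot T})$. Their main result (Theorem~4 there) is that, under perfect alignment, a greedy threshold algorithm has expected regret $\Ocal(\sqrt{|\Hcal| \cdot T\log T})$, whatever $\Bcal$ is. A refinement (Theorem~6 there) states a bound of $\Ocal(\sqrt{T\log T})$ when $\sqrt{|\Hcal|} < c \log T$ and $\Bcal$ is countable.

The difficulty in both results is to control the estimation error of all thresholds at once. The first proof delegates it to the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality~\citep{dkw1956,massart1990}. The second delegates it to the inequality of \citet{talagrand1996} and a maximal inequality for VC classes. In this paper, we resolve it directly, in a few lines.

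\xhdr{Our contributions}
We prove that the algorithm has expected regret at most $6\sqrt{|\Hcal| \cdot T}$, for every $T$, every finite $\Hcal$ and every $\Bcal \subseteq [0,1]$ (Theorem~\ref{th:main}). This implies the main result of \citet{corvelo2026}, as well as the explicit bound reached in the proof of their refinement. The whole argument is in Appendices~\ref{app:threshold} and~\ref{app:main}, and it uses nothing beyond independence, the Cauchy-Schwarz inequality and elementary limits of expectations.
Separately, we give a standard two-point argument that recovers their lower bound and shows that $\sqrt{|\Hcal| \cdot T}$ is the right order under perfect alignment. It follows that their refinement, which our theorem implies for each fixed $\Hcal$, is false if its constant is required to be independent of $\Hcal$.

\xhdr{Further related work}
Our work draws on the literature on uniform convergence, maximal inequalities and minimax lower bounds.

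The algorithm is empirical risk minimization over a class of VC dimension at most $|\Hcal|$, so the rate $\sqrt{|\Hcal| \cdot T}$ also follows from classical chaining bounds~\citep[Chapter~3]{devroye2001}, or from integrating the DKW inequality. Our contribution is thus the proof and not the rate. A derivation from the DKW inequality leaves the work to that inequality, whose short proofs construct a martingale from the empirical distribution function and apply a maximal inequality to it~\citep{daskalakis2011,reeve2024}. Hoeffding's inequality with a union bound over a grid of quantiles avoids martingales, but it keeps the logarithm.
The simplest earlier route to the sharp rate that we know of is symmetrization. One introduces a second sample, inserts random signs, conditions on the data, sorts them, and applies the maximal inequality of Doob or L\'evy to the resulting random walk (see \citet[Lemma~B.3]{zou2026} for a recent argument of this kind). The first four steps serve only to produce independent increments. Our argument does not need independent increments, so these steps disappear, and what remains is about as long as a proof of Doob's inequality alone.

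Each of our two ingredients is classical. The recursion for the largest tail sum is due to \citet{lindley1952}, and \citet{kingman1962} squared it to bound waiting times in queues. Deriving maximal inequalities from pathwise ones is the method of \citet{garsia1965}; see also \citet{rio1995} for dependent sequences and \citet{acciaio2013} for martingales. Removing one summand to gain independence is familiar from the method of \citet{stein1972} and from algorithmic stability~\citep{bousquet2002}. We run the recursion over the \emph{thresholds} and remove summands over the \emph{observations}. We are not aware of an earlier use of this combination.

Our lower bounds use the method of \citet{assouad1983}, and we claim no novelty for their proofs. Applying this method on an antichain, where monotonicity imposes no constraint, is also known; see \citet{han2019} for isotonic regression.

\section{Learning to Decide with AI Assistance}
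\label{sec:model}

In this section, we recall the model of \citet{corvelo2026} and then state how hard learning is when nothing is assumed about the two confidences.

\subsection{Binary Decisions with Human and AI Confidence}

Let $\Hcal$ be a finite, totally ordered set and let $\Bcal \subseteq [0,1]$. A task is a random triple $(H,B,Y)$ consisting of a human confidence $H \in \Hcal$, an AI confidence $B \in \Bcal$ and a label $Y \in \{0,1\}$. A decision $a \in \{0,1\}$ earns utility $u(a,Y)$, where
\begin{equation}\label{eq:utility}
u(1,1) > u(0,1) \quad \text{and} \quad u(0,0) > u(1,0).
\end{equation}
We call $W = u(1,Y) - u(0,Y)$ the \emph{gain}, so that
\begin{equation}\label{eq:gain}
u(a,Y) = u(0,Y) + a \cdot W,
\end{equation}
and we scale the utility so that $|W| \leq 1$.\footnote{This holds if $u$ takes values in $[0,1]$, as in the proofs of \citet{corvelo2026}. For a general utility, our upper bound is multiplied by $\max_y |u(1,y) - u(0,y)|$.}
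Writing $\mu(a \mid h,b) = \EE[u(a,Y) \mid H=h, B=b]$, an optimal decision policy is
\[
\pi^*(h,b) = \II\big[\mu(1 \mid h,b) > \mu(0 \mid h,b)\big].
\]

\subsection{Complexity of Learning without Alignment}

The learner faces independent copies $(H_t,B_t,Y_t)$ of the task, with gains $W_t$. At time step $t$, it sees the context $(H_t,B_t)$, takes a decision $A_t$, and is then shown $Y_t$. Its expected regret is
\[
\EE[R(T)] = \sum_{t=1}^T r_t, \quad \text{where} \quad
r_t = \EE\big[\mu(\pi^*(H_t,B_t) \mid H_t,B_t) - \mu(A_t \mid H_t,B_t)\big].
\]
The following theorem is the lower bound of \citet{corvelo2026}, with an explicit constant and range of $T$.\footnote{Appendix~\ref{app:proofs} contains the proofs of all our statements.}

\begin{theorem}\label{th:lower}
Let $u(a,y) = \II[a=y]$, let $\Bcal$ be finite and let $T \geq |\Hcal| \cdot |\Bcal|$. For every learner, there is a distribution of $(H,B,Y)$ under which $\EE[R(T)] > \frac{1}{16}\sqrt{|\Hcal| \cdot |\Bcal| \cdot T}$.
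\end{theorem}

In the next section, we show why alignment removes the factor $|\Bcal|$.

\section{Learning to Decide under Perfect Alignment}
\label{sec:learning}

In this section, we first isolate the one consequence of alignment that we need. We then recall the algorithm, bound its regret, and compare the result with the earlier bounds.

\subsection{Structure of the Optimal Decision Policy}

Let $\eta(h,b) = P(Y=1 \mid H=h, B=b)$. \emph{Perfect alignment}~\citep{corvelo2023} means that $\eta(h,b) \leq \eta(h',b')$ whenever $h \leq h'$ and $b \leq b'$. This suggests deciding $1$ when $b$ exceeds a threshold that depends on $h$.

We draw thresholds from a set $\Theta$ with $\Bcal \subseteq \Theta \subseteq \RR$. No threshold gives the decision $1$ when $B \leq \inf\Theta$, so throughout this section we require that
\begin{equation}\label{eq:boundary}
P\big(\pi^*(H,B) = 1, \; B \leq \inf\Theta\big) = 0.
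\end{equation}
This costs no generality. It always holds for $\Theta = \Bcal \cup \{-1\}$. \citet{corvelo2026} use $\Theta = \Bcal$ and assume it implicitly, by treating the optimal threshold as an element of $\Bcal$. Moreover, if it fails, then every learner restricted to thresholds in $\Theta$ has linear regret.

The following variant of their Theorem~2 describes $\pi^*$ on the observed data only, which saves us from asking whether an optimal threshold is attained.

\begin{proposition}\label{prop:threshold}
Under perfect alignment, almost surely, for every $h \in \Hcal$ and $n \geq 1$ there is $\theta \in \Theta$ such that $\pi^*(h,B_i) = \II[B_i > \theta]$ for all $i \leq n$ with $H_i = h$.
\end{proposition}

\subsection{A Direct Analysis of the Greedy Threshold Algorithm}

For each human confidence value, the algorithm of \citet{corvelo2026} uses a threshold that would have earned the most utility so far. We restate it as Algorithm~\ref{alg:greedy}, with sums in place of averages. The maximum exists because the sum takes finitely many values. Ties, including those for an empty sum, may be broken by any rule based on the past and on independent randomness.

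\begin{algorithm}[t]
\caption{Greedy threshold algorithm~\citep{corvelo2026}}\label{alg:greedy}
\begin{algorithmic}
\For{$t = 1, \dots, T$}
\State For each $h \in \Hcal$, choose $\bar b_t(h) \in \arg\max_{\theta \in \Theta} \sum_{i<t \,:\, H_i = h} u(\II[B_i > \theta], Y_i)$
\State Receive $(H_t,B_t)$ and decide $A_t = \II[B_t > \bar b_t(H_t)]$
\State Receive $Y_t$
\EndFor
\end{algorithmic}
\end{algorithm}

Our main theorem is the following.

\begin{theorem}\label{th:main}
Under perfect alignment, Algorithm~\ref{alg:greedy} satisfies $\EE[R(T)] \leq 6\sqrt{|\Hcal| \cdot T}$ for every $T \geq 1$.
\end{theorem}

The proof has two steps. First, as usual for empirical risk minimization, the regret at one time step is at most the expected largest overestimate of the gain of a threshold policy. Second, for each $h$, the overestimates are the tail sums of a vector $S$ to which each observation contributes one independent, centered term. Telescoping bounds the square of the largest tail sum by $2\sum_k M_k(S) S_k$, for certain Lipschitz functions $M_k$. The term contributed by an observation would be uncorrelated with $M_k$ if that observation were left out of $M_k$, and leaving it out changes $M_k$ by at most a constant. Hence, each observation adds at most a constant to the expected square.

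Theorem~\ref{th:main} gives the bound $\Ocal(\sqrt{|\Hcal| \cdot T\log T})$ at once. Further, if $\sqrt{|\Hcal|} < c\log T$, it gives
\begin{equation}\label{eq:refined}
\EE[R(T)] \leq 6\sqrt{c \cdot T \sqrt{|\Hcal|} \log T},
\end{equation}
whether or not $\Bcal$ is countable. Up to the constant, Eq.~\ref{eq:refined} is the last inequality in the proof of Theorem~6 of \citet{corvelo2026}, who then absorb the factor $|\Hcal|^{1/4}$ into $\Ocal(\sqrt{T\log T})$. We therefore recover that theorem for every fixed $\Hcal$. Theorem~\ref{th:main} also gives $\Ocal(\sqrt{T\log T})$ uniformly over $|\Hcal| = \Ocal(\log T)$. The next theorem shows that uniformity cannot extend further.

\begin{theorem}\label{th:lower-aligned}
Let $u(a,y) = \II[a=y]$, let $\Bcal$ be finite with $|\Bcal| > |\Hcal|$, and let $T \geq |\Hcal|$. For every learner, there is a perfectly aligned distribution, satisfying Eq.~\ref{eq:boundary} with $\Theta = \Bcal$, under which $\EE[R(T)] > \frac{1}{16}\sqrt{|\Hcal| \cdot T}$.
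\end{theorem}

Indeed, for any $c > 0$ and large $T$, the choice $|\Hcal| = \lfloor (\frac{c}{2}\log T)^2 \rfloor$ satisfies $\sqrt{|\Hcal|} < c\log T$ and forces expected regret $\Omega(\sqrt{T} \cdot \log T)$, which is not $\Ocal(\sqrt{T\log T})$.

\xhdr{Remark}
Alignment enters the proof of Theorem~\ref{th:main} only through Proposition~\ref{prop:threshold}, for which monotonicity of $\eta$ in $b$ suffices. With no alignment at all, the same proof bounds the expected regret against any fixed policy with thresholds in $\Theta$ by $6\sqrt{|\Hcal| \cdot T}$.

\section{Discussion and Limitations}
\label{sec:discussion}

In this section, we comment on the scope of our results.

\xhdr{Monotonicity in the human confidence}
\citet{corvelo2026} ask whether a learner can do better by also exploiting monotonicity in $h$. By Theorems~\ref{th:main} and~\ref{th:lower-aligned}, if $|\Bcal| > |\Hcal|$, the worst-case improvement is at most a constant factor. However, in our hard instances, a higher human confidence comes with a lower AI confidence. Larger improvements may be possible when the two tend to agree, or when $\Bcal$ is much smaller than $\Hcal$.

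\xhdr{Scope of the argument}
We bound a second moment, which is all that expected regret requires. We do not reprove the exponential tail of the DKW inequality, and we have not optimized constants. Like the original analysis, ours needs independent, identically distributed tasks and a label that is revealed after every decision.

\section{Conclusions}
\label{sec:conclusions}

We have shown that the regret guarantee for learning to decide under perfect alignment follows from a telescoping sum and a leave-one-out identity. The argument treats finite, countable and continuous sets of AI confidence values alike, and it yields the optimal order $\sqrt{|\Hcal| \cdot T}$.

\clearpage
\appendix

\section{Proofs}
\label{app:proofs}

Appendices~\ref{app:threshold} and~\ref{app:main} prove the upper bound. They do not depend on the other two subsections, which prove the lower bounds.

\subsection{Proof of Theorem~\ref{th:lower}}

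It suffices to apply the following lemma with $\mathcal{C} = \Hcal \times \Bcal$.

\begin{lemma}\label{lem:assouad}
Let $u(a,y) = \II[a=y]$ and let $(H,B)$ be uniform on a set $\mathcal{C}$ of $N \leq T$ contexts. For every learner, there is $\eta : \mathcal{C} \to [0,1]$ under which $\EE[R(T)] > \sqrt{NT}/16$.
\end{lemma}

\begin{proof}
Let $\epsilon = \frac12\sqrt{N/T}$ and, for $\sigma \in \{-1,1\}^{\mathcal{C}}$, let $\eta_\sigma(z) = (1+\sigma_z\epsilon)/2$. Under each $\eta_\sigma$, a suboptimal decision costs $\epsilon$.

Fix $t \leq T$, a context $z$, and two sign vectors that differ only at $z$. Let $Q$ and $Q'$ be the corresponding probability mass functions of the first $t-1$ tasks. Summing over all values of these tasks,
\[
\sum \sqrt{QQ'} = \left(1 - \frac{1-\sqrt{1-\epsilon^2}}{N}\right)^{t-1} \geq \left(1 - \frac{\epsilon^2}{N}\right)^{T} \geq 1 - \frac{T\epsilon^2}{N} = \frac34.
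\]
The optimal decisions at $z$ are opposite under the two sign vectors. Hence, given context $z$ at time $t$, the two probabilities of a suboptimal decision add up to at least
\[
\sum \min\{Q,Q'\} \geq \frac{\left(\sum\sqrt{QQ'}\right)^2}{\sum\max\{Q,Q'\}} \geq \frac{9}{32},
\]
where we have used the Cauchy-Schwarz inequality. Thus, for a uniformly random $\sigma$, each decision is suboptimal with probability at least $9/64 > 1/8$. Some $\sigma$ therefore gives $\EE[R(T)] > T\epsilon/8 = \sqrt{NT}/16$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:threshold}}
\label{app:threshold}

By Eq.~\ref{eq:utility}, the gain is positive if $Y=1$ and negative if $Y=0$, so $\mu(1 \mid h,b) - \mu(0 \mid h,b)$ is an increasing function of $\eta(h,b)$. Under perfect alignment, $\pi^*(h,\cdot)$ is therefore nondecreasing.
Among the values $B_i$ with $i \leq n$ and $H_i = h$, let $\theta$ be the largest one with $\pi^*(h,B_i) = 0$. If there is none, let $\theta$ be any element of $\Theta$ below all of these values, which exists almost surely by Eq.~\ref{eq:boundary}. \qed

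\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}

We begin with the lemma that takes the place of the DKW inequality. For $x \in \RR^m$, let $M_0(x) = 0$ and
\[
M_k(x) = \max\{0,\; x_k,\; x_{k-1}+x_k,\; \dots,\; x_1+\dots+x_k\}, \qquad 1 \leq k \leq m.
\]
Note that the lemma allows arbitrary dependence among the coordinates of each vector.

\begin{lemma}\label{lem:max}
Let $V_1,\dots,V_n$ be independent, bounded random vectors in $\RR^m$ with mean zero, and let $S = \sum_i V_i$. Then,
\[
\EE\big[M_m(S)^2\big] \leq 2\sum_{i=1}^n \EE\big[\|V_i\|_1^2\big].
\]
\end{lemma}

\begin{proof}
Since $M_k = \max\{0, M_{k-1} + x_k\}$, either $M_k = 0$ or $M_k - M_{k-1} = x_k$. In both cases,
\begin{equation}\label{eq:telescope}
M_k^2 - M_{k-1}^2 \leq 2M_k(M_k - M_{k-1}) = 2M_k\, x_k.
\end{equation}
Since $S - V_i$ is independent of $V_i$, we have $\EE[M_k(S-V_i)\,V_{i,k}] = 0$. Summing Eq.~\ref{eq:telescope} over $k$ at $x = S$ thus gives
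\[
\EE\big[M_m(S)^2\big]
\leq 2\sum_{i,k} \EE\big[M_k(S)\,V_{i,k}\big]
= 2\sum_{i,k} \EE\big[\big(M_k(S) - M_k(S-V_i)\big)V_{i,k}\big]
\leq 2\sum_{i} \EE\big[\|V_i\|_1^2\big],
\]
where the last step holds because removing $V_i$ changes each sum in the definition of $M_k$, and hence $M_k$ itself, by at most $\|V_i\|_1$.
\end{proof}

We now prove the theorem. Fix a time step $t = n+1 \geq 2$ and let $\pi_t(h,b) = \II[b > \bar b_t(h)]$. For a policy $\pi$, let
\[
G(\pi) = \EE[W\pi(H,B)] \quad \text{and} \quad G_n(\pi) = \sum_{i \leq n} W_i\,\pi(H_i,B_i),
\]
where the expectation is over a fresh task. By Eq.~\ref{eq:gain} and the independence of $\pi_t$ from task $t$, we have $r_t = G(\pi^*) - \EE[G(\pi_t)]$. Also by Eq.~\ref{eq:gain}, $\pi_t$ maximizes $G_n$ among the policies with one threshold in $\Theta$ for each $h$, so Proposition~\ref{prop:threshold} gives $G_n(\pi^*) \leq G_n(\pi_t)$ almost surely. Therefore,
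\begin{equation}\label{eq:erm}
n \cdot r_t = \EE\big[G_n(\pi^*) - nG(\pi_t)\big] \leq \EE\big[G_n(\pi_t) - nG(\pi_t)\big] \leq \sum_{h \in \Hcal} \EE\Big[\sup_{\theta \in \RR} Z_h(\theta)\Big],
\end{equation}
where
\[
Z_h(\theta) = \sum_{i \leq n} \Big( W_i\,\II[H_i = h,\, B_i > \theta] - \EE\big[W\,\II[H = h,\, B > \theta]\big] \Big).
\]

Next, fix $h$, let $p_h = P(H=h)$, and take any real numbers $\theta_1 < \dots < \theta_m$, with $\theta_{m+1} = \infty$. Define $X_i, V_i \in \RR^m$ by
\[
X_{i,k} = W_i\,\II[H_i = h,\; \theta_k < B_i \leq \theta_{k+1}] \quad \text{and} \quad V_i = X_i - \EE[X_i].
\]
With $S = \sum_{i \leq n} V_i$, we have $Z_h(\theta_j) = S_j + \dots + S_m \leq M_m(S)$ for every $j$. At most one coordinate of $X_i$ is nonzero, so $\|V_i\|_1 \leq \II[H_i=h] + p_h$ and $\EE[\|V_i\|_1^2] \leq p_h + 3p_h^2 \leq 4p_h$. By Lemma~\ref{lem:max} and the Cauchy-Schwarz inequality,
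\[
\EE\Big[\max_{j \leq m} Z_h(\theta_j)\Big] \leq \sqrt{8np_h}.
\]
The function $Z_h$ is right-continuous and bounded by $2n$ in absolute value. Letting $\{\theta_1,\dots,\theta_m\}$ increase to the set of rational numbers, monotone convergence gives the same bound for $\EE[\sup_\theta Z_h(\theta)]$.

Finally, $\sum_h \sqrt{p_h} \leq \sqrt{|\Hcal|}$, so Eq.~\ref{eq:erm} yields $r_{n+1} \leq \sqrt{8|\Hcal|/n}$. Since $r_1 \leq 1$ and $\sum_{n=1}^{T-1} n^{-1/2} \leq 2\sqrt{T} - 1$, we conclude that
\[
\EE[R(T)] \leq 1 + \sqrt{8|\Hcal|}\,\big(2\sqrt{T} - 1\big) \leq 6\sqrt{|\Hcal| \cdot T}. \tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{th:lower-aligned}}

Identify $\Hcal$ with $\{1,\dots,K\}$ and choose $\beta_1 > \dots > \beta_K > \min\Bcal$ in $\Bcal$. Applied to $\mathcal{C} = \{(h,\beta_h) : h \in \Hcal\}$, Lemma~\ref{lem:assouad} provides values $\eta(h,\beta_h)$ under which $\EE[R(T)] > \sqrt{KT}/16$. Extend them by setting $\eta(h,b) = 0$ for $b < \beta_h$ and $\eta(h,b) = 1$ for $b > \beta_h$.

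To verify perfect alignment, take distinct contexts with $h \leq h'$ and $b \leq b'$. If $\eta(h,b) > 0$, then $b' \geq b \geq \beta_h \geq \beta_{h'}$, and the first or the last of these inequalities is strict. Hence, $\eta(h',b') = 1 \geq \eta(h,b)$. Moreover, Eq.~\ref{eq:boundary} holds with $\Theta = \Bcal$ because $\eta(h,\min\Bcal) = 0$ for all $h$.

The example does not rely on contexts of probability zero. If we keep $\eta$ and mix the distribution of the context with weight $\delta$ of the uniform distribution on $\Hcal \times \Bcal$, the learner's expected regret is a polynomial in $\delta$, so the strict inequality persists for small $\delta > 0$. \qed

\end{document}
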